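# Worst-Case Speed of Second-Order Consensus Filters on Graphs of Diameter Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order polynomial filter can accelerate average consensus when the symmetric edge weights group the Laplacian eigenvalues in two clusters. This paper determines the speed that can be guaranteed on graphs of diameter two. Every such graph on $N$ nodes has nonnegative weights for which the filter has spectral gap $\Omega(N^{-1/3})$. This order is optimal, even with weights of arbitrary sign, and even on graphs where two nonsymmetric matrices reach exact consensus. On general graphs, the filter loses at most a factor $O(\sqrt N)$ against the fastest mixing Markov chain on the square graph, which is also tight. Finally, on certain graphs of diameter two, negative weights enlarge the optimal gap by a factor of order $N^{1/3}$.

## 1 Consensus with two alternating steps

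Average consensus can be accelerated by optimizing the edge weights [2, 3], by adding local memory [4], or by polynomial filtering [5, 6]. Apers and Sarlette [1] proposed to optimize the weights for a second-order filter, and observed numerically that this can give large gains. The present paper asks how much of this gain is guaranteed.

Let $G$ be a connected undirected graph on a set $V$ of $N\ge2$ nodes. Write $\Gamma(i)$ for the set consisting of $i$ and its neighbors. A matrix *complies* with $G$ if its entry $(i,j)$ vanishes whenever $j\notin\Gamma(i)$. A *Laplacian* is a real symmetric compliant matrix $L$ with $L\mathbf 1=0$. Its edge weights $-L_{ij}$ may have either sign. The second-order filter is
$$x(t+2)=(I-w_2L)(I-w_1L)\,x(t)=p(L)\,x(t).\tag{1}$$

The *gap* of a symmetric matrix $W$ with $W\mathbf 1=\mathbf 1$ is $1-\|W-\mathbf 1\mathbf 1^T/N\|$. Let $\gamma_2(G)$ be the supremum of the gap of $p(L)$ over all Laplacians $L$ and all real polynomials $p$ of degree at most two with $p(0)=1$. This is the quantity $1-\mu_2(P^*_{p_2})$ of [1], except that we also admit indefinite $L$. Let $\gamma_2^+(G)$ be the same supremum for nonnegative weights.

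The *square graph* $G^2$ joins the nodes at distance at most two in $G$. By [1, Prop. 3], the filter cannot beat the best single step on $G^2$. At diameter two this bound imposes no restriction, and two unrelated matrices do achieve a gap independent of $N$.

To see this, fix a *relay* $m(i,j)=m(j,i)\in\Gamma(i)\cap\Gamma(j)$ for every pair at distance at most two, with $m(i,i)=i$. These relays are kept throughout the paper. Averaging first towards the relays and then back, as in the familiar down-up walk, gives the following.

**Proposition 1.** *If $G$ has diameter at most two, there are compliant stochastic matrices $P_1,P_2$ such that $P_2P_1$ is symmetric with gap at least $1/2$.*

*Proof.* Let $P_2$ have entries $x_{iv}=|\{j:m(i,j)=v\}|/N$. Let $\Lambda$ be the diagonal matrix of its column sums, and put $P_1=\Lambda^{-1}P_2^T$. Then $P_2P_1$ is positive semidefinite. For $f\perp\mathbf 1$ and $c=P_1f$,
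$$f^T(I-P_2P_1)f=\frac1N\sum_{i,j}(f_i-c_{m(i,j)})^2\ge\frac1{4N}\sum_{i,j}(f_i-f_j)^2=\frac12\|f\|^2.\qquad\square$$

Our question is what remains of this guarantee when both steps must use the same Laplacian. The answer is
$$\min\{\gamma_2(G): G\text{ has }N\text{ nodes and diameter two}\}=\Theta(N^{-1/3}),$$
and the same holds for $\gamma_2^+$.

*Single-step consensus* gives a much weaker guarantee. The gap of the fastest mixing chain is limited by vertex expansion [7, 8], and its worst case at diameter two is of order $1/N$, attained by the star. A memory slot [4] raises this to order $N^{-1/2}$. A second-order filter that uses only the extreme eigenvalues gains a constant factor. We know of no earlier guarantee for (1) at diameter two beyond $\Omega(1/N)$.

*Finite-time consensus* with arbitrary compliant matrices takes at most four steps at diameter two [9]. Hendrickx et al. [10] found a ten-node graph of diameter two on which two steps are not enough. This excludes exact convergence, but does not show that the gap can tend to zero. Numerical designs of a single matrix with few distinct eigenvalues are studied in [11, 12]. Apers and Sarlette ask whether exact consensus in a given number of time-varying steps implies exact consensus with a filter of the same order. Our extremal graphs give a negative answer at order two, where the time-varying matrices may be nonsymmetric, as in [10].

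Section 2 gives a method for clustering the spectrum and compares the filter with the square graph. Section 3 proves the guarantee at diameter two. Section 4 constructs the extremal graphs and examines negative weights. Throughout, $\mathbf 1_B$ is the indicator vector of $B\subseteq V$, $e_i=\mathbf 1_{\{i\}}$, and all implied constants are absolute.

## 2 Preconditioning graphs: hubs of equal load

We first record a convenient form of the two-cluster principle of [1, Thm. 1].

**Proposition 2.** *Let $0<\lambda\le\Delta$ and $\beta\ge0$. Suppose that each eigenvalue of a Laplacian $L$ on $\mathbf 1^\perp$ is at least $\lambda$ and lies within $\Delta$ of $0$ or of $\beta$. Then (1) has gap at least $\lambda/(6\Delta)$ for suitable real $w_1,w_2$.*

*Proof.* Put $\beta'=\beta+2\Delta$ and $q(x)=x(\beta'-x)/\beta'$. At each of these eigenvalues, $\min(x,\beta'-x)\in[\lambda,3\Delta]$, so $q(x)\in[\lambda/2,3\Delta]$. Let $q_{\max}$ be the largest of these values and take $p=1-q/q_{\max}$. This polynomial vanishes at an eigenvalue, so both of its roots are real. $\square$

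A *scheme* is a nonnegative compliant matrix $X=(x_{iv})$, in which we say that $i$ *pays* $x_{iv}$ to $v$. Its row sums are the *expenses* and its column sums are the *loads*. A scheme defines a Laplacian with nonnegative weights by
$$f^TL_Xf=\sum_{i,v}x_{iv}(f_i-f_v)^2.$$
Let $\lambda(X)$ be the smallest eigenvalue of $L_X$ on $\mathbf 1^\perp$.

The filter tolerates arbitrarily large loads, provided that they can all be raised to one common value.

**Proposition 3.** *Let $H\subseteq V$ be a set of "hubs", let $C\ge1$ and $\beta>0$, and let $X$ and $\tilde X$ be schemes such that:*

- *in $X$, all expenses are at most $C$, and the loads are at most $\beta$ on $H$ and at most $C$ elsewhere;*
- *the block $X_{HH}$ has norm at most $C$;*
- *in the "padding" $\tilde X$, hubs pay nothing, all expenses are at most $C$, and every hub has load at least $\beta$.*

*Then $\gamma_2^+(G)\ge\min(\lambda(X),1)/(54C)$.*

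*Proof.* To each column $v\in H$ of $X$, add the fraction of column $v$ of $\tilde X$ that makes its sum exactly $\beta$. Let $L\succeq L_X$ be the Laplacian of the resulting scheme.

The hub block $L_{HH}$ equals $\beta I-X_{HH}-X_{HH}^T$ plus the diagonal matrix of hub expenses. Its spectrum therefore lies in $[\beta-2C,\beta+3C]$. Outside $H$, expenses are at most $2C$ and loads at most $C$, so the complementary principal block has norm at most $6C$.

By interlacing, the $N-|H|$ smallest eigenvalues of $L$ are at most $6C$, and the others are at least $\beta-2C$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so $\|L\|\le\beta+9C$. Apply Proposition 2 with $\Delta=9C$. $\square$

Since $\beta$ and $\tilde X$ can be rescaled, hub loads $O(\beta)$ in $X$ and $\Omega(\beta)$ in $\tilde X$ suffice, at the cost of a constant factor. To bound $X_{HH}$, we use that the squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum.

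### 2.1 Comparison with the square graph

To *route* a pair $(i,j)$ with weight $t$ means to let both $i$ and $j$ pay $t$ to $m(i,j)$. This adds $2t$ to the load of the relay and at least $t(f_i-f_j)^2/2$ to $f^TL_Xf$.

**Theorem 1.** *If a symmetric stochastic matrix $\Pi$ complies with $G^2$ and has gap $g$, then*
$$\gamma_2^+(G)\ge\frac{g}{216\sqrt N}.$$

*Proof.* Route each unordered pair $\{i,j\}$, $i\ne j$, with weight $\Pi_{ij}$. The resulting scheme $X^0$ has expenses at most $1$, total load at most $N$, and $\lambda(X^0)\ge g/2$. Let $H$ be the set of nodes with load above $2\sqrt N$, so that $|H|\le\sqrt N/2$.

Take $X=X^0/\sqrt N$. Its loads are at most $\sqrt N$ on $H$ and at most $2$ elsewhere, and the entries of $X_{HH}$ sum to at most $1/2$. Let $\tilde X$ be $X^0$ with the hub rows set to zero. Every hub keeps a load of at least $2\sqrt N-|H|\ge\sqrt N$. Apply Proposition 3 with $C=2$ and $\beta=\sqrt N$. $\square$

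The factor $\sqrt N$ is necessary already at diameter three (Proposition 6 in the appendix).

## 3 Guaranteed speed at diameter two

**Theorem 2.** *There is a constant $c>0$ such that every graph of diameter at most two satisfies $\gamma_2^+(G)\ge cN^{-1/3}$.*

The idea is as follows. Routing all pairs as in Proposition 1 produces loads of size up to $N\approx k^3$. If we accept a slowdown by $k$, then loads below $k$ become harmless, and loads within a factor $k$ of each other can be equalized. This leaves two ranges, $[k,k^2]$ and $[k^2,k^3]$, for a single upper cluster. We show that one of the two can always be avoided by rerouting. Steps 1 and 2 try to succeed with $\beta$ of order $k$. If both fail, they supply the structure needed for $\beta$ of order $k^2$.

*Proof.* Every connected graph has $\gamma_2^+>0$, so we may assume that $N$ is large. Put $k=\lceil N^{1/3}\rceil$, so that $k^3/2\le N\le k^3$. All pairs below are ordered.

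For $T\subseteq V$, let $\nu_T(v)$ be the number of pairs in $T\times V$ with relay $v$. Call $v$ *heavy* if $\nu_V(v)\ge kN$, and *giant* if $\nu_V(v)>k^2N$. There are at most $k^2$ heavy nodes and at most $k$ giants. A pair is *red* if its relay is giant. Let $Z$ be the set of nodes $i$ for which more than $N/3$ of the pairs $(i,j)$ are red.

**Step 1: the theorem holds if $|Z\cap\Gamma(v)|<k^2$ for every giant $v$.**

Let $\mathcal P$ consist of the pairs that are not red or have an end in $Z$. By the assumption, every node relays at most $2k^2N$ pairs of $\mathcal P$. The pairs outside $\mathcal P$ form a graph of maximum degree at most $N/3$, whose unweighted Laplacian has norm at most $2N/3$. Hence
$$\sum_{(i,j)\in\mathcal P}(f_i-f_j)^2\ge\tfrac23N\|f\|^2\qquad(f\perp\mathbf 1).$$
Route each pair of $\mathcal P$ with weight $1/(kN)$. The resulting scheme $X$ has $\lambda(X)\ge1/(3k)$, expenses at most $2/k$ and loads at most $4k$. In particular $\|X\|^2\le8$.

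Let $H$ be the set of nodes relaying more than $2kN$ pairs of $\mathcal P$. The other nodes have load at most $4$. Since $|H|\le N/(2k)$, at most $kN/4$ pairs have both ends in $H$. Each hub therefore receives at least $1$ from non-hubs. Thus $kX$, with the hub rows set to zero, is a padding with expenses at most $2$ and hub loads at least $k$. Proposition 3 gives a gap $\Omega(1/k)$.

**Step 2: packing spanning trees.**

Routing the pairs in $\{j\}\times V$ amounts to using a tree of depth two rooted at $j$, weighted by subtree sizes as in [8]. We try to superpose $k^2$ of these.

Given a set $T$ of roots, call $v$ *saturated* if $\nu_T(v)\ge kN$. Start from $T=\emptyset$. While $|T|<k^2$ and some $j\notin T$ has no saturated node in $\Gamma(j)$, add $j$ to $T$. An addition raises $\nu_T(v)$ by at most $N$, and only for unsaturated $v$. So $\nu_T(v)\le(k+1)N$ throughout.

*We claim that the theorem holds if the process reaches $|T|=k^2$.* At most $k^2/2$ nodes have $\nu_T(v)>2N$. Remove these from $T$ to obtain $T'$, with $|T'|\ge k^2/2$. Route every pair in $T'\times V$ with weight $1/N$. For $f\perp\mathbf 1$, the resulting scheme satisfies
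$$f^TL_Xf\ge\frac1{2N}\sum_{j\in T'}\sum_{i\in V}(f_i-f_j)^2\ge\frac{|T'|}{2N}\|f\|^2\ge\frac{\|f\|^2}{4k}.$$

Let $H=\{v:\nu_{T'}(v)>2N\}$. This set is disjoint from $T'$ and has at most $k^2/2$ elements. Loads are at most $2(k+1)$ on $H$ and at most $4$ elsewhere. Expenses are at most $1+2/k$ on $T'$ and at most $2/k$ elsewhere. Hence $\|X_{HH}\|=O(1)$.

For the padding, consider each pair $(j,i)\in T'\times V$ whose relay is a hub. Let $i$ pay $k/N$ to this relay if $i\notin H$, and let $j$ pay it otherwise. Every hub receives more than $2k$, and expenses are at most $(|T'|+|H|)k/N\le3$. Proposition 3 proves the claim.

**Step 3: selecting hubs in the remaining case.**

We may now assume both of the following.

- There are a giant $o$ and a set $Z_0\subseteq Z\cap\Gamma(o)$ with $|Z_0|=k^2$.
- The process of Step 2 stopped with $|T|<k^2$, so every $i\notin T$ has a saturated node in $\Gamma(i)$.

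Let $E$ be the union of $T$ and the set of heavy nodes, so that $|E|\le2k^2$. Let $H_0$ be the set of giants and $H_1=\{v:\nu_E(v)\ge kN\}$. Then $|H_1|\le2k$, and $H_1$ contains all saturated nodes. Give each $i\notin E$ a *leader* in $H_1\cap\Gamma(i)$, and call $i$ a *follower* of that leader.

Let $R$ be the set of nodes outside $E$ that form a red pair with at least $k^2/6$ nodes of $Z_0$. More than $k^2N/3$ pairs in $Z_0\times V$ are red, so at least $N/6$ nodes have that many red partners. Therefore $|R|\ge N/6-2k^2\ge N/7$.

The nodes of $R$ have many routes to $o$. We select further hubs to connect the other nodes to $R$. Put $b=\lfloor k^2/100\rfloor\ge k$, and start with $S=V\setminus E$ and $F=R$. Repeat the following rules for as long as one of them applies to some heavy node $v$. The same $v$ may be used several times.

1. Suppose $|\Gamma(v)\cap S|\ge k^2$ and $|\Gamma(v)\cap F|\ge k$. Remove $k^2$ nodes of $\Gamma(v)$ from $S$. Remove $k$ nodes of $\Gamma(v)$ from $F$, and call them the *exits* of this round.
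2. Suppose $|\Gamma(v)\cap S|\ge k$ and $|\Gamma(v)\cap F|\ge b$. Choose $k$ *entrances* in $\Gamma(v)\cap S$. For each leader with $r\ge1$ of these entrances among its followers, remove from $S$ exactly $rk$ of its followers, or all remaining ones if there are fewer. Include the $r$ entrances among those removed. Remove $b$ nodes of $\Gamma(v)$ from $F$, and call them the exits.

Each round removes $k^2$ nodes from $S$ or removes the last follower of some leader. There are thus at most $N/k^2+|H_1|\le3k$ rounds. From now on, $S$ and $F$ denote the final sets. We have $|F|\ge N/7-3kb\ge N/14$.

Let $H_2$ be the set of nodes $v$ used in the rounds, and put $H=H_0\cup H_1\cup H_2$. Then $|H|\le6k$. All hubs are heavy, so $H\subseteq E$.

*Every node $v$ relays at most $k^4$ pairs of $S\times F$.* This is clear if $v$ is not heavy. Otherwise put $s=|\Gamma(v)\cap S|$ and $t=|\Gamma(v)\cap F|$. If $\min(s,t)<k$, then $st\le kN\le k^4$. If not, the failure of both rules gives $s<k^2$ and $t<b$.

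**Step 4: the scheme in the remaining case.**

We use the path method for bounding spectral gaps [13, 14]. Each node $i$ gets a random walk to $o$. Its first part ends at a node $j\in R$, and all random choices are uniform.

- If $i$ was removed from $S$ by rule 1, take $i,v,j$, where $j$ is a random exit of that round.
- If $i$ was removed from $S$ by rule 2, take $i,u,i',v,j$. Here $u$ is the leader of $i$, the node $i'$ is a random entrance of that round with leader $u$, and $j$ is a random exit of that round.
- If $i\in S\cup E$, take $i,m(i,j),j$, where $j$ is a random node of $F$.

The walk then continues as $j,m(j,z),z,o$. Here $z$ is a random node of $Z_0\setminus H$ that forms a red pair with $j$. There are at least $k^2/6-6k\ge k^2/7$ choices for $z$.

Number the positions of each walk from $0$. For every step, let the node in even position pay $1/k$ to the node in odd position. Let $X$ be the expected total payment over all $N$ walks. A walk has at most seven steps, so Cauchy–Schwarz gives
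$$f^TL_Xf\ge\frac1{7k}\sum_i(f_i-f_o)^2\ge\frac{\|f\|^2}{7k}\qquad(f\perp\mathbf 1).$$

*Expenses.* A node starts one walk. It is an entrance in at most one round and an exit in at most one round, and in each of these roles it receives at most $k$ expected visits. It receives at most $N/|F|\le14$ expected visits as a member of $F$, and at most $7N/k^2\le7k$ in the role of $z$. Each visit costs at most $2/k$, so all expenses are $O(1)$.

A hub has none of these roles except that of starting node, so it pays only $1/k$. The entries of $X_{HH}$ therefore sum to at most $6$.

*Loads.* The total load is at most $7N/k\le7k^2$. A non-hub $v$ occupies an odd position only as the relay of a pair in $(S\cup E)\times F$. There are at most $k^4+\nu_E(v)\le2k^4$ such pairs, and each is used with probability $1/|F|\le28/k^3$. Hence $v$ has load $O(1)$.

*Padding.* Add up the following payments.

- For each $(j,i)\in V\times V$, node $i$ pays $1/N$ to $m(j,i)$. Every node of $H_0$ receives more than $k^2$.
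- For each $(j,i)\in E\times V$, node $i$ pays $1/k^2$ to $m(j,i)$. Every node of $H_1$ receives at least $N/k\ge k^2/2$.
- Each node removed from $S$ under rule 1, and each exit under rule 2, pays $1$ to the node $v$ of its round. Every node of $H_2$ receives at least $b$.

The expenses are at most $5$. After the hub rows are set to zero, every hub still receives at least $b-30k=\Omega(k^2)$. Proposition 3, with $\beta$ of order $k^2$, gives a gap $\Omega(1/k)$. $\square$

All selections in this proof are greedy, so the weights can be computed from $G$ in polynomial time.

## 4 Unfavorable graphs and repulsion

We now bound the gap from above. If $p(L)$ has gap $\gamma>0$, put $Q=I-p(L)$. Then $Q\mathbf 1=0$, $0\preceq Q\preceq2I$, and $Q\succeq\gamma I$ on $\mathbf 1^\perp$. In particular, for $B\subseteq V$,
$$\gamma|B|\Big(1-\frac{|B|}N\Big)\le\mathbf 1_B^TQ\mathbf 1_B=\mathbf 1_{V\setminus B}^TQ\mathbf 1_{V\setminus B}\le2|V\setminus B|.\tag{2}$$

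### 4.1 Bound on the position of the upper cluster

In Proposition 3, a hub needs about $\beta$ neighbors for its padding. A similar restriction holds for arbitrary weights when the relays in question are not adjacent to each other.

**Proposition 4.** *Let $K$ be a set of $h$ nodes meeting every edge, and let $U\subseteq V\setminus K$ satisfy $4h\le|U|\le N/2$. Let $A\subseteq K$ be the set of neighbors of $U$, and let $d\ge h$ bound the degrees of the nodes of $A$. Suppose that $p(L)$ has gap $\gamma>0$ and that one of the following holds:*

- *$A$ is an independent set;*
- *$A$ is a union of two independent sets and $L$ has nonnegative weights.*

*Then either $\gamma\le512h/|U|$, or after rescaling $L$ we have*
$$Q=L-L^2/\beta,\qquad 0\preceq L\preceq\beta I,\qquad 0<\beta\le8d.$$

*Proof.* Write $Q=c_1L-c_2L^2$ and $S=V\setminus K$. The block $L_{SS}$ is diagonal, with entries $\delta_i$. With $D=-L_{KS}$ and $q_i=c_1\delta_i-c_2\delta_i^2$,
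$$Q_{SS}=\operatorname{diag}(q_i)-c_2D^TD,\qquad\operatorname{rank}D\le h.\tag{3}$$

*Suppose $c_2\le0$.* At most $h+1$ nodes of $S$ have $q_i<\gamma$. Otherwise these nodes would support a nonzero $f\perp\mathbf 1$ with $Df=0$, and then $f^TQf<\gamma\|f\|^2$. The remaining nodes of $S$ form a set $S'$ with $|S'|\ge N-3h\ge|U|$. By (3) and (2), $\gamma|S'|\le\mathbf 1_{S'}^TQ\mathbf 1_{S'}\le6h$, which gives the first alternative.

*Suppose $c_2>0$.* Then $c_1\neq0$. Replacing $L$ by $c_1L$ gives $Q=L-L^2/\beta$ with $\beta>0$, and $Q\succeq0$ gives $0\preceq L\preceq\beta I$. If the original weights are nonnegative, this forces $c_1>0$, so they remain nonnegative. We use (3) for the rescaled $L$, assume $\beta>8d$, and prove the first alternative.

Put $M=I-L/\beta$. Then $M\mathbf 1=\mathbf 1$, $0\preceq M^2\preceq M\preceq I$ and $Q=LM$. All diagonal entries of $M$ are positive, since no row of $M$ vanishes.

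Let $S'=\{i\in S:q_i\le2\}$. The same rank argument, now using $Q\preceq2I$, gives $|S\setminus S'|\le h$. For $i\in S'$, row $i$ of $M$ has at most $h+1$ nonzero entries and sums to $1$. Hence $M_{ii}\ge(M^2)_{ii}\ge1/(h+1)$. Since $q_i=\delta_iM_{ii}\le2$, we get $\delta_i\le2(h+1)<\beta/2$. It follows that $M_{ii}>1/2$, and so
$$0\le\delta_i\le4\qquad(i\in S').$$

By (3) and $Q\succeq0$, the columns of $D$ indexed by $S'$ form a matrix of norm at most $\sqrt{2\beta}$. Therefore
$$\sum_{i\in S'}M_{vi}\le\frac{\sqrt{2\beta d}}{\beta}\le\frac12\qquad(v\in A).\tag{4}$$

For an independent set $A'\subseteq A$, put $z=\sum_{v\in A'}e_v/M_{vv}$ and $\kappa=\sum_{v\in A'}1/M_{vv}$. Then $z^TMz=\mathbf 1^TMz=\kappa$. Using (4) and $|V\setminus S'|\le2h$,
$$\kappa/2\le\mathbf 1_{V\setminus S'}^TMz\le\sqrt{2h}\,\|Mz\|\le\sqrt{2h\kappa}.$$
Thus $\kappa\le8h$. Under either hypothesis on $A$, we obtain
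$$\sum_{v\in A}1/M_{vv}\le16h.\tag{5}$$

Finally, let $u=\mathbf 1_{U\cap S'}$ and $\tau=u^TLu=\sum_{i\in U\cap S'}\delta_i$. Write $Lu=g-y$, where $g=\sum_{i\in U\cap S'}\delta_ie_i$ and $y$ is supported on $A$. Then $\mathbf 1^Ty=\tau$ and $\|g\|^2\le4\tau$. Since $LML=LQ\preceq2L$,
$$y^TMy\le\big(\|g\|+\|M^{1/2}Lu\|\big)^2\le(2+\sqrt2)^2\tau\le12\tau.$$

Moreover $y^TMy\ge\sum_vM_{vv}y_v^2$. This is an equality under the first hypothesis. Under the second, it holds because $y$ and $M$ are entrywise nonnegative. Cauchy–Schwarz and (5) now give $\tau^2\le16h\cdot12\tau$, so $\tau\le192h$.

On the other hand, $L\succeq Q$ and $|U\cap S'|\ge3|U|/4$. So (2) gives $\tau\ge3\gamma|U|/8$, and $\gamma\le512h/|U|$. $\square$

### 4.2 The extremal graphs

For large $N$, let $k$ be the largest integer with $k^3+k^2+2k+1\le N$. Partition the $N$ nodes into

- a single node $o$;
- a set $A=\{a_1,b_1,\dots,a_k,b_k\}$;
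- a set $U$ of size $k^2$;
- sets $Y_1,\dots,Y_k$ of sizes between $k^2$ and $2k^2$, with union $Y$.

The graph $\mathcal F_N$ joins $o$ to all of $A\cup Y$, and joins both $a_j$ and $b_j$ to all of $U\cup Y_j$. Any two nodes outside $U$ lie in $\Gamma(o)$, and a node of $U$ reaches every other node in at most two steps through $A$. So the diameter is two.

**Theorem 3.** *For all sufficiently large $N$:*

- *$\gamma_2(\mathcal F_N)=O(N^{-1/3})$;*
- *there are matrices $P_1,P_2$ complying with $\mathcal F_N$, not required to be symmetric or nonnegative, with $P_2P_1=\mathbf 1\mathbf 1^T/N$.*

*Proof.* Let $p(L)$ have gap $\gamma>0$. Apply Proposition 4 with $K=A\cup\{o\}$, $h=2k+1$ and $d=4k^2$. Its first alternative gives $\gamma=O(1/k)$. Otherwise $Q=L-L^2/\beta$ with $\beta\le32k^2$, and we again put $M=I-L/\beta$.

Split the indices $1,\dots,k$ into two nearly equal halves. This splits $Y$ into $Y^\pm$ and $A$ into $A^\pm$. Put
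$$y^\pm=\sum_{i\in Y^\pm}M_{oi},\qquad\alpha^\pm=\sum_{v\in A^\pm}M_{ov}.$$
Nodes $i\in Y^\pm$ and $j\in Y^\mp\cup A^\mp$ are not adjacent, and $o$ is their only common neighbor. Hence $Q_{ij}=-\beta M_{oi}M_{oj}$, and
$$\Phi:=-\mathbf 1_{Y^+}^TQ\mathbf 1_{Y^-}=\beta y^+y^-,\qquad
\beta|y^\pm\alpha^\mp|=|\mathbf 1_{Y^\pm}^TQ\mathbf 1_{A^\mp}|\le\eta:=2\sqrt{2kN}.$$

If $\Phi>2\eta$, then $y^+$ and $y^-$ have the same sign and $|\alpha^\pm|\le|y^\pm|/2$. Since
$$y^++y^-+\alpha^++\alpha^-=1-M_{oo}\in[0,1],$$
we then have $|y^+|+|y^-|\le2$, and thus $\Phi\le\beta$. In all cases, $\Phi\le\max(2\eta,\beta)=O(k^2)$. By (2),
$$\mathbf 1_{Y^+}^TQ\mathbf 1_{Y^+}\le\mathbf 1_Y^TQ\mathbf 1_Y+2\Phi\le2|V\setminus Y|+2\Phi=O(k^2).$$
The left side is $\Omega(\gamma k^3)$, again by (2). So $\gamma=O(1/k)$.

For the second statement, it suffices to write $\mathbf 1\mathbf 1^T=\sum_vc_vr_v^T$ with $c_v$ and $r_v$ supported on $\Gamma(v)$. Then $P_2$ has columns $c_v$ and $P_1$ has rows $r_v^T/N$.

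Fix $i_0\in Y_1$. For $i\in Y$, put $e_i'=e_i$, except that $e_{i_0}'=e_{i_0}+e_o$. Let $\chi_j=\sum_{i\in Y_j}e_i'$, and choose the following vectors.

| $v$ | $c_v$ | $r_v$ |
|---|---|---|
| $o$ | $\mathbf 1_{V\setminus U}$ | $\mathbf 1_{V\setminus U}$ |
| $a_j$ | $\chi_j+e_{a_j}$ | $\mathbf 1_U$ |
| $b_j$ | $\mathbf 1_U+ke_{b_j}$ | $\chi_j+\mathbf 1_U/k$ |
| $i\in Y_j$ | $-ke_{b_j}$ | $e_i'$ |
| $i\in U$ | $e_i$ | $\mathbf 1_A$ |

The contributions of the nodes of $Y_j$ cancel the term $ke_{b_j}\chi_j^T$. Since $\sum_j\chi_j+\mathbf 1_A=\mathbf 1_{V\setminus U}$, the remaining terms sum to $\mathbf 1\mathbf 1^T$. $\square$

Theorems 2 and 3 together establish the worst-case order $N^{-1/3}$, for both $\gamma_2$ and $\gamma_2^+$.

### 4.3 Acceleration by repulsion

The optimized matrices in the simulations of [1] sometimes have negative weights. By Theorem 2, such weights can gain at most a factor $O(N^{1/3})$ at diameter two. This factor is attained. Let $\mathcal F_N^*$ be $\mathcal F_N$ with the $k$ edges $a_jb_j$ added.

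Write $\operatorname{Var}_B(f)=\sum_{i\in B}(f_i-\bar f_B)^2$, where $\bar f_B$ is the mean of $f$ on $B$. If $B$ is the disjoint union of $U$ and $B'$ with $|U|\le|B'|$, then
$$\sum_Uf_i^2\le2\sum_U(f_i-\bar f_B)^2+2|B'|\bar f_B^{\,2}\le4\operatorname{Var}_B(f)+4\sum_{B'}f_i^2.\tag{6}$$

**Proposition 5.** *For large $N$, $\gamma_2^+(\mathcal F_N^*)=O(N^{-1/3})$, whereas $\gamma_2(\mathcal F_N^*)=\Omega(1)$.*

*Proof.* The first bound follows from the proof of Theorem 3, using the second hypothesis of Proposition 4. The added edges do not affect the rest of that argument.

For the second bound, put $x_0=\mathbf 1_Y$ and $x_j=\mathbf 1_{U\cup Y_j}/k$ for $1\le j\le k$. Let $\ell_j=\mathbf 1^Tx_j$, and define
$$\xi_0=\frac{x_0-\ell_0e_o}{\sqrt{\ell_0}},\qquad
\xi_j=\frac{x_j-\ell_j(e_{a_j}+e_{b_j})/2}{\sqrt{\ell_j}}+t_j(e_{a_j}-e_{b_j}),$$
where $2t_j^2=\ell_0-\ell_j/2>0$. Let $L''$ be the unweighted Laplacian of a matching that joins each node of $A\cup\{o\}$ to a neighbor in $Y$. Set
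$$L'=L''+\sum_{j=0}^k\Big(\operatorname{diag}(x_j)-\frac{x_jx_j^T}{\ell_j}\Big),\qquad L=L'+\sum_{j=0}^k\xi_j\xi_j^T.$$
We have $L\mathbf 1=0$, and the off-diagonal entries within $U\cup Y$ cancel. So $L$ is a Laplacian of $\mathcal F_N^*$.

Since $x_jx_j^T/\ell_j\preceq\operatorname{diag}(x_j)$ and $\sum_j\operatorname{diag}(x_j)\preceq2I$, we have $0\preceq L'\preceq4I$. The Gram matrix of the $\xi_j$ is $\ell_0I$ plus the Gram matrix of the vectors $x_j/\sqrt{\ell_j}$. Its eigenvalues thus lie in $[\ell_0,\ell_0+2]$. By Weyl's inequalities, every eigenvalue of $L$ lies within $6$ of $0$ or of $\ell_0$.

It remains to bound the eigenvalues from below. We have
$$f^TL'f=f^TL''f+\operatorname{Var}_Y(f)+\frac1k\sum_{j=1}^k\operatorname{Var}_{U\cup Y_j}(f).$$
Take $f\perp\mathbf 1$ and shift it to have mean zero on $Y$. This preserves $f^TL'f$ and does not decrease $\|f\|$. Now $\sum_Yf_i^2=\operatorname{Var}_Y(f)$, and the matching gives
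$$\sum_{A\cup\{o\}}f_i^2\le2f^TL''f+2\operatorname{Var}_Y(f).$$
Averaging (6) over $B=U\cup Y_j$ bounds the contribution of $U$. Together these yield $\|f\|^2\le7f^TL'f$. Since $L\succeq L'$, Proposition 2 applies with $\lambda=1/7$ and $\Delta=6$. $\square$

The terms $t_j(e_{a_j}-e_{b_j})$ take the place of the padding. Each node of $U\cup Y_j$ is attracted by one of $a_j,b_j$ and repelled by the other. This lifts the corresponding eigenvalue to the upper cluster without requiring more neighbors.

## 5 Discussion

### 5.1 Robustness and limitations

- With nonnegative weights, the condition $|p|\le1$ on all of $[0,\lambda_{\max}(L)]$ ensures stability under permanent link failures; compare [1, Prop. 5]. Theorem 2 cannot hold under this condition. Markov's inequality for polynomials then bounds the gap by $8\lambda_2(L)/\lambda_{\max}(L)$, which is $O(1/N)$ on a star.
- Theorem 1 compares the filter with Markov chains on $G^2$. The bound of [1, Prop. 3] also allows negative weights on $G^2$, and our theorem does not cover that comparison.
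- The upper bounds concern symmetric Laplacians and filters of order two. The constructions use full knowledge of $G$, and their constants have not been optimized.

### 5.2 Conclusions

On graphs of diameter two, the worst-case optimal gap is of order $1/N$ for one repeated symmetric step, $N^{-1/3}$ for two steps sharing a Laplacian, and $1$ for two unrelated steps. Spectral clustering therefore improves the worst-case guarantee by a factor $N^{2/3}$ without adding memory. The remaining loss arises because heavily loaded relays must share one eigenvalue cluster. Approximating $\gamma_2(G)$ within a constant factor on a given graph is a separate problem, which we leave open.

## Appendix

**Proposition 6.** *For every large $N$ there is a graph $G$ of diameter three with $\gamma_2(G)=O(N^{-1/2})$, although a symmetric stochastic matrix complying with $G^2$ has gap at least $1/10$.*

*Proof.* Let $k=\lfloor\sqrt N\rfloor$ and take two adjacent nodes $o$ and $a$. Attach a set $U$ of $k$ nodes to $a$ only, another $k$ nodes to both, and all remaining nodes to $o$ only.

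For $v\in\{o,a\}$, let $\Pi_v$ average over $\Gamma(v)$ and leave the other coordinates unchanged. The matrix $\Pi=(\Pi_o+\Pi_a)/2$ is symmetric, stochastic, positive semidefinite and compliant with $G^2$. If $f$ has mean zero on $\Gamma(o)=V\setminus U$, then (6) gives
$$\|f\|^2\le4\operatorname{Var}_{\Gamma(a)}(f)+5\operatorname{Var}_{\Gamma(o)}(f)\le10f^T(I-\Pi)f.$$
So $\Pi$ has gap at least $1/10$.

Now let $p(L)$ have gap $\gamma>0$, and apply Proposition 4 with $K=\{o,a\}$ and $d=2k+1$. Either $\gamma=O(1/k)$, or $Q\preceq L\preceq\beta I$ with $\beta=O(k)$.

In the second case, let $B$ consist of $\lfloor N/2\rfloor$ nodes attached to $o$ only, and let $B'=V\setminus(B\cup\{o\})$. No edge joins $B$ to $B'$, and $\mathbf 1_B+\mathbf 1_{B'}=\mathbf 1-e_o$. Hence
$$\mathbf 1_B^TL\mathbf 1_B+\mathbf 1_{B'}^TL\mathbf 1_{B'}=L_{oo}\le\beta.$$
By (2), $\gamma|B|/2\le\beta$, so $\gamma=O(k/N)$. $\square$

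## References

1. S. Apers, A. Sarlette, Accelerating consensus by spectral clustering and polynomial filters, arXiv:1503.01269.
2. S. Boyd, P. Diaconis, L. Xiao, Fastest mixing Markov chain on a graph, *SIAM Review* 46 (2004) 667–689.
3. L. Xiao, S. Boyd, Fast linear iterations for distributed averaging, *Systems & Control Letters* 53 (2004) 65–78.
4. S. Muthukrishnan, B. Ghosh, M. H. Schultz, First- and second-order diffusive methods for rapid, coarse, distributed load balancing, *Theory of Computing Systems* 31 (1998) 331–354.
5. E. Kokiopoulou, P. Frossard, Polynomial filtering for fast convergence in distributed consensus, arXiv:0802.3992.
6. E. Montijano, J. I. Montijano, C. Sagüés, Chebyshev polynomials in distributed consensus applications, *IEEE Transactions on Signal Processing* 61 (2013) 693–706.
7. S. Roch, Bounding fastest mixing, *Electronic Communications in Probability* 10 (2005) 282–296.
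8. S. Olesker-Taylor, L. Zanetti, Geometric bounds on the fastest mixing Markov chain, arXiv:2111.05816.
9. L. Georgopoulos, *Definitive Consensus for Distributed Data Inference*, Ph.D. thesis, EPFL, 2011.
10. J. M. Hendrickx, R. M. Jungers, A. Olshevsky, G. Vankeerberghen, Graph diameter, eigenvalues, and minimum-time consensus, *Automatica* 50 (2014) 635–640.
11. A. Sandryhaila, S. Kar, J. M. F. Moura, Finite-time distributed consensus through graph filters, *Proc. IEEE ICASSP* (2014) 1080–1084.
12. D. Romero, S. Mollaebrahim, B. Beferull-Lozano, C. Asensio-Marco, Fast graph filters for decentralized subspace projection, arXiv:2011.07579.
13. P. Diaconis, D. Stroock, Geometric bounds for eigenvalues of Markov chains, *Annals of Applied Probability* 1 (1991) 36–61.
14. A. Sinclair, Improved bounds for mixing rates of Markov chains and multicommodity flow, *Combinatorics, Probability and Computing* 1 (1992) 351–370.
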